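\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title{The Price of Linear Coding for\\ Nonlinear Tasks at Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded redundancy is usually evaluated under the premise that any $k$ out of $n$ equally sized tasks complete a job of $k$ tasks. This paper determines what replaces that premise when each task applies a nonlinear function $f$ to a batch of records. We allow every scheme in which a coded task reads a linear encoding of the data, no larger than the input of an original task, and runs an arbitrary program, with exact linear decoding at the end. Execution times are i.i.d., and their law does not depend on the program. We answer three questions.
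1) How many tasks must finish? For every polynomial $f$ of degree $d$, in characteristic zero or above $d$, we give a formula for a number $\rho(f)$ such that $\rho(f)k$ tasks are asymptotically necessary. They are also sufficient when batches and the field are large. This price is a weighted degree. It equals $d$ exactly when the leading form of $f$ is semistable, and it can be as low as about $\ln d$.
2) What is the best cost vs.\ latency curve of zero-delay redundancy in this setting? As $k\to\infty$, it is the MDS curve with the cost multiplied by $\rho(f)$.
3) Does waiting help? For continuous real $f$ of fixed input dimension, and adaptive policies that observe only completions, each additional minimum task time in the deadline replaces the optimal cost per task by its logarithm, up to constant factors.
\end{abstract}

\section{Introduction}
A job of $k$ parallel tasks ends with its slowest task, so rare slow executions dominate the completion time once $k$ is large \cite{Dean}. The usual remedy is redundancy. A scheduler may launch replicas, possibly in several stages \cite{Wang,Badita}, or it may launch coded tasks, each of which can stand in for any straggler \cite{Lee}. Either way, it buys lower \emph{latency}, the time to finish the job, with higher \emph{cost}, the total server time used.

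Akta\c{s} and Soljanin \cite{AS} analyzed this exchange for replication, coding, delayed launch and relaunch. They found that coding beats replication in both metrics, that heavy tails let it lower cost and latency together, and that little is gained by holding coded tasks back. Their model rests on a widely shared premise: a coded task takes as long as an original one, and any $k$ finished tasks complete the job. MDS codes deliver this when tasks compute a linear map. How far the conclusions reach beyond that case depends on a more basic question. \emph{For a given task function, how many equally sized tasks must finish?}

For a polynomial of degree $d$, Lagrange coded computing \cite{LCC} needs $d(k-1)+1$ finished tasks. It is known to be optimal, apart from replication, under worst-case stragglers and linear decoding, when each worker evaluates $f$ itself on a scalar linear combination of the inputs \cite{LCC,Rudow}. Other designs leave this class. Codes for matrix products cut the inputs into blocks \cite{Entangled}, and cross subspace alignment codes change the program that workers run in order to reduce download \cite{CSA}. Further work exploits dependencies among the inputs \cite{Rudow} or gives up exact recovery \cite{GCC}. To our knowledge, the optimum over all linear encoders and all worker programs has not been determined for nonlinear polynomials in general, and neither has the value of adapting the code to the observed stragglers.

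We determine this optimum for every polynomial, under random stragglers, linear decoding and the assumptions of Sec.~\ref{sec:model}. In general it is not the degree. It is a minimum over weighted degrees, of the kind that appears in geometric invariant theory \cite{GIT}, in Strassen's support functionals \cite{Strassen} and in the $G$-stable rank \cite{Derksen}. The code that attains it is a weighted form of Lagrange coding, and most of the work lies in the converse.

The converse uses three older ideas. The first is covering a set of workers by uninformed subsets, which is standard in multiplicative secret sharing \cite{BIW}. The second is the inequality behind priority encoding transmission \cite{PET}. The third is reverse hypercontractivity \cite{MOS}, which we extend from events to random subspaces. Our adaptive policy increases the number of replicas as unfinished tasks become rare, a device familiar from parallel algorithms \cite{GMV}.

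Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:price} gives the price of coding and evaluates it in examples. Sec.~\ref{sec:zero} derives the optimal zero-delay tradeoff, and Sec.~\ref{sec:wait} treats delayed redundancy and relaunch. Sec.~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

\vspace{0.5em}\noindent
\textbf{Summary of findings.}
The following statements concern large $k$, linear encoding and decoding, and execution times that depend on a task only through its input size.
Among polynomials, the MDS premise holds only for affine ones. Any other polynomial multiplies the cost of zero-delay coding by a factor $\rho(f)>1$, which is attained with large batches over a large field.
Lagrange coding is optimal for determinants and for products of square real matrices. For inverting a power series to order $d$, its price is $d$, while the optimal price is $\ln d+O(1)$.
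Waiting is valuable for nonlinear tasks. For a fixed input dimension, a deadline that leaves room for one wait lowers the optimal cost per task from order $d$ to order $\ln d$.

\section{System Model}
\label{sec:model}
A job consists of $k$ tasks. Each task applies a function $f:\F^m\to\F^{m'}$ to $b$ \emph{records}, where $\F$ is a field. The data are $x=(x_1,\dots,x_K)\in\F^{Km}$ with $K=kb$, and the job must produce $f(x_1),\dots,f(x_K)$.

A \emph{coded task} is a pair $(L_j,g_j)$. The encoder $L_j:\F^{Km}\to\F^{bm}$ is an arbitrary linear map. The program $g_j$ is an arbitrary vector-valued function, and the task returns $g_j(L_jx)$. Original tasks and their replicas are special cases. A \emph{code} is a list of $n$ coded tasks. A set $R$ of tasks is \emph{decodable} if each component of each $f(x_i)$ is, as a function of $x$, a linear combination of the components returned by the tasks in $R$. The coefficients may depend on $R$.

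Except in Sec.~\ref{sec:wait}, we assume the following.
\begin{itemize}
\item $f$ is a polynomial map of degree $d\ge1$.
\item The characteristic of $\F$ is zero or larger than $d$.
\item $f$ uses its whole input: no $v\ne0$ satisfies $f(x+tv)=f(x)$ for all $x$ and $t$. Unused directions can simply be deleted from the records.
\end{itemize}

Execution times are i.i.d.\ copies of a variable $X$ with finite mean. Its distribution function $F$ is continuous, vanishes at a minimum task time $s>0$, and is strictly increasing on $[s,\infty)$. The shifted exponential and the Pareto law with index $\alpha>1$, both used in \cite{AS}, are examples. The latency $T$ is the first time at which the finished tasks are decodable. The cost $C$ is the sum of the lifetimes of all launched tasks, with instant cancellation.

\subsection{On the cost of a coded task}
A coded task reads as many symbols as an original task, and we give it the same execution time law. Extra arithmetic, the size of the output, encoding and decoding are not charged. This only strengthens the lower bounds. It does matter for the codes of Thm.~\ref{thm:main}, which may evaluate $f$ up to $bm$ times per task instead of $b$ times. They therefore suit tasks whose running time is set by the data they read. When $\rho(f)=d$, and throughout Sec.~\ref{sec:wait}, our upper bounds use only tasks that evaluate $f$ on $b$ records.

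Some restriction on the encoder and decoder is unavoidable, since either one could otherwise do the whole job itself. Linearity is the customary one.

\subsection{Notation and tools}
We write $R(p)$ for a random set that contains each task independently with probability $p$. The tasks finished by time $t$, if all start at time $0$, form $R(F(t))$. For a set $R$ of tasks, let
\[ Z(R)=\{v\in\F^{Km}: L_jv=0 \text{ for all } j\in R\}. \]
Let $S(R)$ be the span of the rows of the $L_j$, $j\in R$. It is the annihilator of $Z(R)$. A linear form $\lambda$ on $\F^m$ gives forms $\lambda_i(x)=\lambda(x_i)$ on the data. We write $\nabla_hf(x)=f(x+h)-f(x)$, $\partial_h$ for the directional derivative, and $H_m$ for the harmonic number.

We use McDiarmid's inequality \cite{McD}. If $Y$ is a function of $n$ independent variables, each of which can change $Y$ by at most $c$, then $\Pr\{Y\le\E[Y]-t\}\le\exp(-2t^2/(nc^2))$.

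\section{The Price of Coding}
\label{sec:price}
Let $y=(y_1,\dots,y_m)$ be a basis of the linear forms on $\F^m$, and give $y_l$ a weight $u_l>0$. The weight of a monomial $y_{l_1}\cdots y_{l_e}$ is $u_{l_1}+\dots+u_{l_e}$. Let $\deg_{y,u}f$ be the largest weight of a monomial that occurs in some component of $f$. The \emph{price} of $f$ is
\begin{equation}
\rho=\rho(f)=\min_{y,u}\ \bigl(\deg_{y,u}f\bigr)\cdot\frac1m\sum_{l=1}^m\frac1{u_l}.
\label{eq:rho}
\end{equation}
The minimum is attained. Indeed, only finitely many sets of monomials can arise. Every variable occurs in $f$, so the normalization $\deg_{y,u}f=1$ forces $u\in(0,1]^m$, and the objective diverges as any $u_l\to0$.

\vspace{1ex}\noindent
\textbf{Consider a code of $n$ tasks, each of which finishes independently with probability $p$.}
\begin{theorem}
\label{thm:main}
Let $f$ be a polynomial as in Sec.~\ref{sec:model}.
\begin{enumerate}
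\item[(i)] If $b>\rho$ and $|\F|\ge\max\{K,n\}$, there is a code in which every set of $\lceil\rho k/(1-\rho/b)\rceil$ tasks is decodable.
\item[(ii)] For all $p\in(0,1)$ and $\varepsilon>0$ there is $c=c(f,p,\varepsilon)>0$ such that, for all $k$ and $b$, every code with $pn\le(\rho-\varepsilon)k$ satisfies
\[ \Pr\{R(p)\text{ is decodable}\}\le\exp(-ck). \]
\end{enumerate}
\end{theorem}

Thus, with large batches and a large field, the supremum of the achievable rates $k/n$ is $p/\rho(f)$. Above this rate, decoding fails with probability exponentially close to one.

The code in (i) explains the formula. Coordinate $y_l$ is interpolated across groups of about $u_lk$ records. A small $u_l$ keeps the interpolating polynomials short, but each task must then read about $b/u_l$ symbols for that coordinate. The average of $1/u_l$ accounts for the input size, and the weighted degree counts the evaluations needed to interpolate the output. Equal weights give Lagrange coding.

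Part (ii) says that no other use of linear encoders and arbitrary programs does better. In outline, any code assigns weights to the linear forms on each record, namely the fractions of tasks at which those forms become known. The size of the code bounds the sum of the reciprocal weights. If the code is too small, some monomial of $f$ has weight above $p$. The finished tasks can then be covered by one set per factor of this monomial, each set ignorant of its own factor, and this prevents decoding.

Call $f$ \emph{semistable} if, for every basis $y$ and all real weights $a_1,\dots,a_m$ that sum to zero, some monomial of degree $d$ in $f$ has nonnegative weight. This is the Hilbert--Mumford condition for the leading form of $f$ \cite{GIT}.

\begin{theorem}
\label{thm:rho}
The price satisfies $\max\{1,d/m\}\le\rho(f)\le d$. It equals $1$ if and only if $d=1$. It equals $d$ if and only if $f$ is semistable.
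\end{theorem}

So for large batches, Lagrange coding is asymptotically optimal precisely for semistable $f$. The next result shows how wide the gap can be for other functions.

\begin{corollary}
\label{cor:ex}
Let $\F=\R$.
\begin{enumerate}
\item[(a)] The product $A_1\cdots A_d$ of matrices with $m_1,\dots,m_d$ entries has price
\[ \frac{(\sqrt{m_1}+\dots+\sqrt{m_d})^2}{m_1+\dots+m_d}. \]
\item[(b)] The determinant of a $d\times d$ matrix has price $d$.
\item[(c)] The map from $(y_1,\dots,y_d)$ to the coefficients of $z,\dots,z^d$ in $1/(1-\sum_ly_lz^l)$ has degree $d$ and price between $H_d-1$ and $H_d$.
\end{enumerate}
\end{corollary}

For a batch of square matrix products, no linear encoding and no choice of worker programs avoids the factor $2$. If each record holds its own $N\times N$ matrix and its own vector, their product also has degree $2$, yet its price is only $1+2\sqrt N/(N+1)$.

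\section{Cost vs.\ Latency with Zero Delay}
\label{sec:zero}
For $\tau>s$, let
\[ \Phi(\tau)=\frac{\E[\min\{X,\tau\}]}{F(\tau)}. \]
This is the limiting cost per task of the zero-delay MDS scheme of \cite{AS}, when its rate is chosen to give latency $\tau$.

\vspace{1ex}\noindent
\textbf{Consider launching $n$ coded tasks at time $0$ and canceling the unfinished ones at time $T$.}
\begin{theorem}
\label{thm:zero}
Let $f$ be a polynomial as in Sec.~\ref{sec:model}. Take any sequence of codes with $k\to\infty$ and $n/k\to\nu<\infty$. If $\nu\le\rho$, then $\E[T]\to\infty$. If $\nu>\rho$ and $F(\tau)=\rho/\nu$, then
\begin{equation}
\liminf\E[T]\ge\tau,\qquad \liminf\frac{\E[C]}{k}\ge\rho\,\Phi(\tau).
\label{eq:curve}
\end{equation}
If $|\F|\ge\max\{K,n\}$, and either $b\to\infty$ or $\rho=d$, one sequence of codes attains both bounds as limits.
\end{theorem}

The task function and the execution time law therefore enter the optimal curve as separate factors. This tells us when coding can still pay for itself, which \cite{AS} asked for MDS tasks.

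\begin{corollary}
\label{cor:pareto}
Let $X$ be $\mathrm{Pareto}(s,\alpha)$ with $\alpha>1$, and put $\tau_0=\alpha^2/(\rho(\alpha-1))$. The curve $\rho\Phi$ goes below the uncoded cost per task $\E[X]$ if and only if
\[ \tau_0>1\quad\text{and}\quad(\rho-1)(\alpha-1)\tau_0^{\alpha}<1. \]
\end{corollary}

For affine tasks the condition holds for every $\alpha>1$. For square matrix products it holds only for $\alpha$ below a threshold of about $1.23$. A single multiplication thus confines zero-delay coding with bounded latency and reduced cost to very heavy tails.

\section{When Waiting Pays}
\label{sec:wait}
The price $\rho$ is paid for every task that the code protects. A scheduler that waits learns which tasks need protection.

As an example, take square matrix products and $\mathrm{Pareto}(s,2)$ execution times. The minimum of $2\Phi$ is $(2+\sqrt3)s$. By Thm.~\ref{thm:zero}, every zero-delay code with bounded latency then costs at least about $3.73s$ per task. Now run the original tasks until time $\Delta=2s$, cancel the unfinished quarter, and Lagrange code that quarter with $\nu=8/3$. In the limit, the latency is $4s$ and the cost per task is $1.5s+\frac14\cdot2\Phi(2s)=2.5s$.

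We next find the order of the best possible saving. In this section $\F=\R$ and $f$ is any nonconstant continuous function. We set $d=\infty$ if $f$ is not a polynomial.

A \emph{policy} may launch any coded tasks and cancel any running tasks at any time, with finitely many launches in total. It sees which tasks have finished and when, and it may randomize. It does not see the data or the returned values. This includes replication, coding, delay and relaunch in any combination. Let $C^*(\tau)$ be the infimum of $\E[C]$ over policies with $\Pr\{T\le\tau\}\ge1/2$. Let $\ell(x)=\max\{1,\ln x\}$, and let $\ell^{(j)}$ be its $j$-fold iterate.

\vspace{1ex}\noindent
\textbf{Consider a deadline that leaves room for $r$ consecutive task executions.}
\begin{theorem}
\label{thm:wait}
Fix $m$, $F$, an integer $r\ge1$ and $\tau\in(rs,(r+1)s)$. There are positive constants $c_1,c_2,k_0$, depending only on these, such that for every nonconstant continuous $f$ on $\R^m$, every $b$ and every $k\ge k_0$,
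\[ c_1\,\ell^{(r-1)}(D)\le\frac{C^*(\tau)}{k}\le c_2\,\ell^{(r-1)}(D), \]
where $D=\min\{d,\ln k\}$. The upper bound is achieved with $\Pr\{T>\tau\}\le1/k$.
\end{theorem}

The constants do not depend on the degree. For a fixed polynomial and large $k$, the optimal cost per task has order $d$ without waiting, $\ln d$ with one wait, and $\ln\ln d$ with two. The policy that achieves this replicates first and codes only the tasks left at the end. For a non-polynomial function the policy uses replicas alone, so coding improves on replication by at most a constant factor.

\section{Conclusions}
\label{sec:concl}
We replaced the premise that any $k$ tasks suffice by an exact asymptotic threshold for polynomial tasks under linear encoding and decoding. Three guidelines follow for large jobs in this model.
i) Multiply the cost predicted by an MDS analysis by $\rho(f)$.
ii) If $f$ is not semistable and tasks are limited by the data they read, code different coordinates at different rates.
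iii) If the degree is high and the deadline allows it, wait and code only the stragglers.

Several questions remain. If coded tasks must run $f$ itself on $b$ coded records, our results place the price between $\rho(f)$ and $d$, and these differ when $f$ is not semistable. The exact price for small $b$ is also open for such $f$. Thm.~\ref{thm:wait} gives orders of magnitude, with constants that depend on $m$. We have not treated nonlinear decoders, approximate recovery, or the effect of redundant load on execution times.

\section{Appendix}
Four lemmas come first. The opening one gives the obstruction to decoding that all our lower bounds use.

\begin{lemma}
\label{lem:cover}
Let $R\subseteq R_1\cup\dots\cup R_e$ be decodable, and let $v^a\in Z(R_a)$ for $a=1,\dots,e$. Fix a record $i$ and put $h_a=v^a_i$. Then $\nabla_{h_1}\cdots\nabla_{h_e}f\equiv0$, whatever the function $f$. If $f$ is a polynomial as in Sec.~\ref{sec:model}, then also $\partial_{h_1}\cdots\partial_{h_e}f(0)=0$.
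\end{lemma}
\begin{proof}
If $j\in R_a$, then $g_j(L_jx)$ is invariant under translation by $v^a$. Difference operators commute, so $\nabla_{v^1}\cdots\nabla_{v^e}$ annihilates every output in $R$. By linearity it annihilates $x\mapsto f(x_i)$.

For the second claim, replace each $v^a$ by $tv^a$. The polynomial $t\mapsto\nabla_{th_1}\cdots\nabla_{th_e}f(0)$ has degree at most $d<|\F|$ and vanishes on $\F$, so it is zero. Its coefficient of $t^e$ is the stated derivative.
\end{proof}

We say that $(R_1,\dots,R_e)$ \emph{blocks} record $i$ if some vectors $v^a\in Z(R_a)$ make this derivative nonzero. The union of the sets is then not decodable.

Call a pair of random sequences $(U,V)$ \emph{$\kappa$-full} if the pairs $(U_j,V_j)$, $j\le n$, are i.i.d.\ on a finite product set and take every value in it with probability at least $\kappa>0$. The next lemma is a weak form of reverse hypercontractivity \cite{MOS}. We include a proof by relative entropy, in the spirit of \cite{BN}.

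\begin{lemma}
\label{lem:rhc}
If $(U,V)$ is $\kappa$-full, $\Pr\{U\in A\}\ge\beta$ and $\Pr\{V\in B\}\ge\beta$, then $\Pr\{U\in A,V\in B\}\ge\beta^{8/\kappa^3}$.
\end{lemma}
\begin{proof}
Let $\mu$ be the law of $(U_1,V_1)$, with marginals $\mu_1,\mu_2$. We claim that any laws $\nu_1,\nu_2$ on the two alphabets have a coupling $\nu$ with
\begin{equation}
D(\nu\|\mu)\le4\kappa^{-3}\bigl(D(\nu_1\|\mu_1)+D(\nu_2\|\mu_2)\bigr).
\label{eq:one}
\end{equation}
Put $t=\|\nu_1-\mu_1\|_1+\|\nu_2-\mu_2\|_1$. If $t\le\kappa$, take
\[ \nu=\mu+(\nu_1-\mu_1)\otimes\mu_2+\mu_1\otimes(\nu_2-\mu_2). \]
This is nonnegative and has the right marginals, and $D(\nu\|\mu)\le\sum(\nu-\mu)^2/\mu\le t^2/\kappa$. If $t>\kappa$, any coupling has $D(\nu\|\mu)\le\ln(1/\kappa)\le t^2/\kappa^3$. In both cases Pinsker's inequality gives \eqref{eq:one}.

Now generate $U$ conditioned on $A$ and $V$ conditioned on $B$, one coordinate at a time. At each step, couple the two conditional laws of the next coordinate as in \eqref{eq:one}. By the chain rule, the resulting joint law has divergence at most $8\kappa^{-3}\ln(1/\beta)$ from $\mu^{\otimes n}$. It is supported on $A\times B$, so its divergence is at least $-\ln\Pr\{U\in A,V\in B\}$.
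\end{proof}

We need a version in which the event for $U$ is selected by $V$. This fails for general events, but it holds for noncontainment of subspaces of bounded dimension.

\begin{lemma}
\label{lem:sub}
For all $m,\kappa$ and $\beta>0$ there is $\gamma>0$ with the following property. Let $(U,V)$ be $\kappa$-full, and let $Q(U)$ and $W(V)$ be subspaces of an $m$-dimensional vector space. Suppose that $\Pr\{V\in B\}\ge\beta$, and that
\[ \Pr\{W(v)\not\subseteq Q(U)\}\ge\beta\quad\text{for every fixed }v\in B. \]
Then $\Pr\{V\in B,\ W(V)\not\subseteq Q(U)\}\ge\gamma$.
\end{lemma}
\begin{proof}
We prove the claim under the extra assumption that $\dim W(v)\ge j$ on $B$, for all $\kappa$ and $\beta$, by downward induction on $j$.

Suppose first that some subspace $W_0$ satisfies $\Pr\{V\in B,W(V)=W_0\}\ge\beta/3$. This is always so when $j=m$. Lemma~\ref{lem:rhc}, applied to this event and to $\{W_0\not\subseteq Q(U)\}$, gives the claim.

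Otherwise, split $B$ into sets $B',B''$ of probability at least $\beta/3$ each, such that $W$ takes no value on both. Given $U$, draw two independent copies $V',V''$ of $V$. The pairs $(V',V'')$ and $(U,(V',V''))$ are both $\kappa^2$-full. By Lemma~\ref{lem:rhc},
\[ \Pr\{V'\in B',V''\in B''\}\ge\beta':=(\beta/3)^{8/\kappa^6}. \]
On $B'\times B''$ the two subspaces differ, so $W(V')+W(V'')$ has dimension at least $j+1$. Each of its values there is not contained in $Q(U)$ with probability at least $\beta\ge\beta'$. By induction, with probability at least some $\gamma'>0$, we have $V'\in B'$, $V''\in B''$ and $W(V')+W(V'')\not\subseteq Q(U)$. One of the two summands is then not contained in $Q(U)$. Both $(U,V')$ and $(U,V'')$ have the law of $(U,V)$, so the probability in the claim is at least $\gamma'/2$.
\end{proof}

Next we read weights off an arbitrary code. Fix an integer $N\ge2$ and put $\delta=N^{-3}$. For a record $i$ and $t=1,\dots,N$, let
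\[ \Lambda_i(t)=\operatorname{span}\bigl\{\lambda:\Pr\{\lambda_i\in S(R(t/N))\}\ge1-\delta\bigr\}, \]
and let $\Lambda_i(0)=0$. These spaces increase with $t$. Choose a basis $y_{i,1},\dots,y_{i,m}$ of the forms on $\F^m$ that contains a basis of each of them. Put $u_{i,l}=t/N$ for the least $t$ with $y_{i,l}\in\Lambda_i(t)$, and $u_{i,l}=\infty$ if there is no such $t$. The following bound is a random-erasure form of the inequality in \cite{PET}.

\begin{lemma}
\label{lem:pet}
$\displaystyle\sum_{i,l}\frac1{u_{i,l}}\le\sum_j\rank L_j+\frac{Km}{N}$.
\end{lemma}
\begin{proof}
Let $\Lambda(t)=\bigoplus_i\Lambda_i(t)$, viewed as a space of forms on the data. Let $D_t=\dim\Lambda(t)-\dim\Lambda(t-1)$. The left side of the lemma is $\sum_tD_tN/t$. Define
\[ \psi_t(p)=\frac1p\,\E\bigl[\dim\bigl(S(R(p))+\Lambda(t)\bigr)-\dim\Lambda(t)\bigr]. \]
Adding the tasks in order shows that $\psi_t(p)=\sum_j\E[\iota_j]$. Here $\iota_j$ is the dimension gained by adding the rows of $L_j$ to $\Lambda(t)+S(R(p)\cap\{1,\dots,j-1\})$. This gain is at most $\rank L_j$, and it can only fall as the set grows. Hence $\psi_t$ is nonincreasing, and $0\le\psi_t\le\sum_j\rank L_j$.

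Write $S=S(R(t/N))$. The space $\Lambda(t)$ has a basis of at most $Km$ forms, each of which lies outside $S$ with probability at most $\delta$. Therefore
\[ \E[\dim(S+\Lambda(t))]\le\E[\dim(S+\Lambda(t-1))]+\delta Km. \]
Subtracting $\dim\Lambda(t-1)$ and dividing by $t/N$ gives
\[ \frac{D_tN}{t}\le\psi_{t-1}(t/N)-\psi_t(t/N)+\delta KmN. \]
Sum over $t$ and use $\psi_t((t+1)/N)\le\psi_t(t/N)$. The total is at most $\psi_0(1/N)+\delta KmN^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We construct the code. For the converse, we first block one record with constant probability, and then block many records with probability close to one.

\vspace{0.3em}\noindent
\textbf{The code, part (i).}
Take $y,u$ optimal in \eqref{eq:rho}, scaled so that $\sum_l1/u_l=m$. Then $\deg_{y,u}f=\rho$, and $u_l\le\rho<b$ for every $l$. Put $b_l=\lfloor b/u_l\rfloor\ge1$, so that $\sum_lb_l\le bm$. Choose distinct $\xi_1,\dots,\xi_K\in\F$ and distinct $\zeta_1,\dots,\zeta_n\in\F$.

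For each $l$, cut the records into at most $b_l$ consecutive groups of size at most $\lceil K/b_l\rceil$. For each group, take the interpolating polynomial with value $y_l(x_i)$ at $\xi_i$ for every record $i$ in the group. Its degree is less than
\[ K/b_l\le ku_l/(1-\rho/b). \]
Task $j$ reads the values of all these polynomials at $\zeta_j$. These are at most $bm$ linear forms in $x$.

For a record $i$, let $P_i(z)\in\F[z]^m$ be the curve whose $y_l$-coordinate is the polynomial of the $l$th group containing $i$. Then $P_i(\xi_i)=x_i$. There are at most $\sum_lb_l\le bm$ distinct curves, and task $j$ returns $f(P_i(\zeta_j))$ for each of them. The degree of $f(P_i(z))$ is less than $\rho k/(1-\rho/b)$. So the stated number of tasks determines this polynomial linearly, and with it the value $f(x_i)$ at $\xi_i$.

\vspace{0.3em}\noindent
\textbf{Random covers.}
For part (ii) we may assume $\varepsilon<\rho$. Decodability is preserved by adding tasks, so after raising $p$ slightly and halving $\varepsilon$ we may also assume that $p$ is rational. Let $N\ge2$ be a multiple of its denominator.

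A \emph{pattern} is a list $(q_1,\dots,q_e)$, with $1\le e\le d$, of nonnegative multiples of $1/N$ that sum to $p$. Its \emph{random cover} $(R_1,\dots,R_e)$ is drawn independently for each task, in two steps.
\begin{enumerate}
\item Put the task in at most one set, choosing $R_a$ with probability $q_a$.
\item Add the task to each set independently with probability $1/N$.
\end{enumerate}
Then $R_a$ is distributed as $R(p_a)$ for some $p_a\le q_a+1/N$, and the union is distributed as $R(p')$ for some $p'\ge p$. A task has each of its $2^e$ possible membership vectors with probability at least $\kappa=(1-p)N^{-d}$.

\begin{lemma}
\label{lem:one}
Let $0<\rho'<\rho$. There are $N$ and $\gamma>0$, depending only on $f,p,\rho'$, with the following property. For any $K\ge1$ and any linear maps $L_j$ on $\F^{Km}$ with $p\sum_j\rank L_j\le\rho'Km$, there are a record and a pattern whose random cover blocks that record with probability at least $\gamma$.
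\end{lemma}
\begin{proof}
Put $A=\rho'/p+1/N$. Choose $N$ so large that
\[ \rho/A\ge p+2d/N\quad\text{and}\quad1/(mA)\ge2/N. \]
By Lemma~\ref{lem:pet}, some record $i$ has $\sum_l1/u_{i,l}\le mA$. Fix it, and write $y_l,u_l$ for its basis and weights. Every $u_l$ is at least $2/N$.

Some component $f_0$ of $f$ contains a monomial $y_{l_1}\cdots y_{l_e}$ of weight at least $p+2d/N$. If all weights are finite, this follows from \eqref{eq:rho}. Otherwise, take any monomial containing a variable of infinite weight. We can therefore choose a pattern with $q_a\le u_{l_a}-2/N$ for all $a$. Draw its random cover.

Let $w_1,\dots,w_m$ be the basis dual to $y$, and put $t_a=Nq_a+1\le N$. Since $u_{l_a}>t_a/N$, every form in $\Lambda_i(t_a)$ vanishes at $w_{l_a}$. Since $p_a\le t_a/N$, we obtain for every form $\lambda$
\begin{equation}
\lambda(w_{l_a})\ne0\ \Longrightarrow\ \Pr\{\lambda_i\notin S(R_a)\}>\delta.
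\label{eq:unknown}
\end{equation}

Consider the multilinear form
\[ M(h_1,\dots,h_e)=\partial_{h_1}\cdots\partial_{h_e}f_0(0). \]
Its value at $(w_{l_1},\dots,w_{l_e})$ is the coefficient of the monomial times a product of factorials of integers at most $d$. This is nonzero. Let $\mathcal E_a$ be the event that some $v^1\in Z(R_1),\dots,v^a\in Z(R_a)$ satisfy
\[ M(v^1_i,\dots,v^a_i,w_{l_{a+1}},\dots,w_{l_e})\ne0. \]
The event $\mathcal E_0$ is certain, and on $\mathcal E_e$ the cover blocks $i$.

Suppose $\Pr(\mathcal E_{a-1})\ge\gamma_{a-1}>0$. Put $U=R_a$ and $V=(R_1,\dots,R_{a-1})$. As sequences of membership indicators, these form a $\kappa$-full pair. On $\mathcal E_{a-1}$, choose witnesses as functions of $V$, and let $W(V)$ be the span of the form
\[ \lambda=M(v^1_i,\dots,v^{a-1}_i,\ \cdot\ ,w_{l_{a+1}},\dots,w_{l_e}). \]
It satisfies $\lambda(w_{l_a})\ne0$. Let $Q(U)$ be the space of forms $\lambda'$ with $\lambda'_i\in S(R_a)$. By \eqref{eq:unknown}, Lemma~\ref{lem:sub} applies with $\beta=\min\{\gamma_{a-1},\delta\}$. So with probability at least some $\gamma_a>0$, the event $\mathcal E_{a-1}$ occurs and $\lambda_i\notin S(R_a)$. In that case some $v^a\in Z(R_a)$ has $\lambda(v^a_i)\ne0$, and $\mathcal E_a$ occurs. The number $\gamma_a$ depends only on $m,\kappa,\delta$ and $a$. Take $\gamma=\min_{a\le d}\gamma_a$.
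\end{proof}

\noindent
\textbf{Many blocked records, part (ii).}
Put $\theta=\varepsilon/(2\rho)$ and $\rho'=(\rho-\varepsilon)/(1-\theta)<\rho$. Take $N$ and $\gamma$ from Lemma~\ref{lem:one}. The hypothesis gives
\[ p\sum_j\rank L_j\le pnbm\le\rho'(1-\theta)Km. \]
We choose records $i_1,\dots,i_J$ in turn, where $J=\lceil\theta K\rceil$. Let $E_h$ be the space of data vectors that vanish on records $i_1,\dots,i_{h-1}$. For $h\le J$, more than $(1-\theta)K$ records remain. Lemma~\ref{lem:one} thus applies to the restrictions of the $L_j$ to $E_h$. It gives a new record $i_h$ and a pattern whose cover blocks $i_h$, using vectors in $E_h$, with probability at least $\gamma$.

The number $\Pi$ of patterns depends only on $N$, $p$ and $d$. One pattern is selected at least $J/\Pi$ times. Draw its random cover, and let $Y$ count the indices $h$ for which the cover blocks $i_h$ using vectors in $E_h$. Then
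\[ \E[Y]\ge\gamma\theta K/\Pi. \]

Whether $h$ is counted depends only on the subspaces $P_h(R_1),\dots,P_h(R_e)$, where
\[ P_h(R)=\{v_{i_h}:v\in Z(R)\cap E_h\}. \]
The sum $\sum_h\dim P_h(R)$ telescopes to $\dim Z(R)-\dim(Z(R)\cap E_{J+1})$. This is the dimension of the projection of $Z(R)$ onto the records $i_1,\dots,i_J$. Adding one task to $R$ can only shrink each $P_h(R)$, and it lowers this dimension by at most $bm$. So it changes at most $bm$ of the subspaces $P_h(R)$.

It follows that changing the membership vector of one task changes $Y$ by at most $dbm$. McDiarmid's inequality and $n\le\rho k/p$ give
\[ \Pr\{Y=0\}\le\exp\Bigl(-\frac{2\gamma^2\theta^2p}{\Pi^2d^2m^2\rho}\,k\Bigr). \]
If $Y\ge1$, the union of the cover is not decodable, by Lemma~\ref{lem:cover}. The union has the law of $R(p')$ with $p'\ge p$, which proves (ii). \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rho}}
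\noindent\textbf{Bounds.}
Equal weights give $\rho\le d$. Every variable occurs in $f$, so $u_l\le\deg_{y,u}f$ for all $l$, and hence $\rho\ge1$. A monomial of degree $d$ contains a variable with $u_l\le(\deg_{y,u}f)/d$. Applied to the minimizer, this gives $\rho\ge(m-1+d)/m$. That bound is at least $d/m$, and it exceeds $1$ when $d\ge2$.

\vspace{0.3em}\noindent
\textbf{Semistability.}
Let $f$ be semistable, and let $\bar u$ be the mean of the weights. Taking $a_l=u_l-\bar u$ gives $\deg_{y,u}f\ge d\bar u$. The mean of the $1/u_l$ is at least $1/\bar u$, so $\rho\ge d$.

If $f$ is not semistable, there are a basis, weights $a_l$ that sum to zero, and $\eta>0$ such that every monomial of degree $d$ has weight at most $-\eta$. Put $u_l=1+ta_l$ for small $t>0$. Monomials of lower degree have weight at most $d-1+O(t)$, so $\deg_{y,u}f\le d-\eta t$. The mean of the $1/u_l$ is $1+O(t^2)$. Hence $\rho<d$. \hfill$\square$

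\subsection{Proof of Corollary~\ref{cor:ex}}
\noindent\textbf{A lower bound over $\R$.}
We use a moment map argument, as in \cite{KN}. Make the monomials orthogonal with $\|y^a\|^2=\prod_la_l!$, and sum over the components of $f$. This standard inner product is the same in all orthonormal coordinates. Let $G$ be the matrix with $w^{\top}Gw=\|\partial_wf\|^2/\|f\|^2$. We claim that
\begin{equation}
\rho(f)\ge(\tr G^{1/2})^2/m.
\label{eq:gram}
\end{equation}

Applying Gram--Schmidt to $y$ in order of increasing weight does not raise $\deg_{y,u}f$. So let $y$ be orthonormal, with dual basis $w$. Draw a monomial of $f$ with probability proportional to the squared norm of its term. The mean exponent of $y_l$ is then $\mu_l=w_l^{\top}Gw_l$, so $\deg_{y,u}f\ge\sum_lu_l\mu_l$. By the Cauchy--Schwarz inequality,
\[ \bigl(\deg_{y,u}f\bigr)\sum_l\frac1{u_l}\ge\Bigl(\sum_l\sqrt{\mu_l}\Bigr)^2. \]
Finally, $\sqrt{\mu_l}=\|G^{1/2}w_l\|\ge w_l^{\top}G^{1/2}w_l$. Summing over $l$ proves \eqref{eq:gram}.

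\vspace{0.3em}\noindent
\textbf{Parts (a) and (b).}
In both cases all monomials are square-free, with coefficients $\pm1$. Derivatives with respect to different matrix entries share no monomial in any component, so $G$ is diagonal.

In (a), an entry of $A_a$ occurs in a fraction $1/m_a$ of the monomials, so $\tr G^{1/2}=\sum_a\sqrt{m_a}$. Giving weight $\sqrt{m_a}$ to the entries of $A_a$ attains \eqref{eq:gram}. In (b), $G=I/d$ and $m=d^2$, so \eqref{eq:gram} gives $\rho\ge d$.

\vspace{0.3em}\noindent
\textbf{Part (c).}
Here $m=d$. The weights $u_l=l$ give weighted degree $d$, so $\rho\le H_d$.

For the lower bound, take any basis with $u_1\le\dots\le u_d$, and view the dual vectors $w_l$ as series in $z,\dots,z^d$. The series divisible by $z^{l+1}$ form a space of dimension $d-l$. So the span of $w_l,\dots,w_d$ contains a series $w$ whose lowest term has degree at most $l$. Then $f(tw)$ has degree at least $\lfloor d/l\rfloor$ in $t$. Hence $f$ has a monomial of at least that degree in the last $d-l+1$ variables, and $\deg_{y,u}f\ge\lfloor d/l\rfloor u_l$. This gives $\rho\ge\frac1d\sum_l\lfloor d/l\rfloor\ge H_d-1$. \hfill$\square$

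\subsection{Proof of Theorem~\ref{thm:zero}}
\noindent\textbf{Lower bounds.}
Let $t>s$ satisfy $\nu F(t)<\rho$. By Thm.~\ref{thm:main}(ii), $\Pr\{T\le t\}\to0$. If $\nu\le\rho$, this holds for every $t>s$, so $\E[T]\to\infty$. Otherwise it holds for every $t\in(s,\tau)$. Since $C=\sum_j\min\{X_j,T\}$,
\[ \E[C]\ge n\E[\min\{X,t\}]-nt\Pr\{T\le t\}. \]
Letting $k\to\infty$ and then $t\uparrow\tau$ gives \eqref{eq:curve}.

\vspace{0.3em}\noindent
\textbf{Attainment.}
Use Thm.~\ref{thm:main}(i), or Lagrange coding if $\rho=d$. Then any $k'$ tasks suffice, where $k'/n\to\rho/\nu<1$. So $T$ is at most the $k'$th smallest execution time, which tends to $\tau$ in probability. That order statistic is at most $\sum_jX_j/(n-k'+1)$, so it is uniformly integrable. Thus $\E[(T-\tau)^+]\to0$. The bound
\[ C\le\sum_j\min\{X_j,\tau\}+n(T-\tau)^+ \]
completes the proof. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:pareto}}
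Scale time so that $s=1$. Then $\E[\min\{X,\tau\}]=(\alpha-\tau^{1-\alpha})/(\alpha-1)$. So $\rho\Phi(\tau)<\E[X]$ exactly when
\[ h(\tau)=\rho(\alpha-\tau^{1-\alpha})-\alpha(1-\tau^{-\alpha})<0. \]
We have $h(1)>0$, and $h'(\tau)$ has the sign of $\tau-\tau_0$. Hence $h$ takes a negative value on $(1,\infty)$ if and only if $\tau_0>1$ and $h(\tau_0)<0$. Substitution gives $h(\tau_0)=\alpha(\rho-1)-\alpha\tau_0^{-\alpha}/(\alpha-1)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:wait}}
For the lower bound, we cover the tasks of each time window separately and count the sets used. Decoding is impossible unless this count exceeds $d$.

\vspace{0.3em}\noindent
\textbf{Upper bound.}
Use $r$ rounds of length $\tau/r>s$, and cancel all running tasks at the end of each round. Put $p_0=F(\tau/r)>0$ and $a_t=\ell^{(r-t)}(D)$.

In round $t<r$, launch $\lceil2a_t/p_0\rceil$ replicas of each unfinished task. A task survives this round with probability at most $\exp(-2a_t)\le1/a_{t+1}$. So on average at most $k/a_t$ tasks enter round $t\ge2$.

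If $D=\ln k$, do the same in round $r$. The job then fails with probability at most $k\cdot k^{-2}$. Otherwise $D=d$, and we Lagrange code the $k'$ unfinished tasks into $\lceil2(dk'+k)/p_0\rceil$ coded tasks. By the Chernoff bound, fewer than $dk'$ of them finish with probability at most $\exp(-k/4)$.

The first round launches $O(a_1k)$ tasks, and each later round launches $O(k)$ on average. Each task costs at most $\tau$.

\vspace{0.3em}\noindent
\textbf{A nonlinear direction.}
There is $w\in\R^m$ such that, for every finite $e\le d$, some reals $t_1,\dots,t_e$ satisfy
\begin{equation}
\nabla_{t_1w}\cdots\nabla_{t_ew}f\not\equiv0.
\label{eq:dir}
\end{equation}
For a polynomial, take $w$ where the leading form is nonzero.

Otherwise, some coordinate direction works. Fr\'echet's theorem \cite{Frechet} says that a continuous function on $\R$ whose $e$-fold differences all vanish is a polynomial of degree below $e$. So if every coordinate direction failed, $f$ would be a polynomial of bounded degree in each variable separately, and hence a polynomial.

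Let $I$ be a set of records and $R$ a set of tasks. Consider the space of real vectors $(z_i)_{i\in I}$ such that the data vector with entries $z_iw$ on $I$, and zero elsewhere, lies in $Z(R)$. Call $i\in I$ a \emph{pivot} of $R$ in $I$ if it is the first nonzero position of some vector in this space. The number of pivots is the dimension of the space. Every record of $I$ is a pivot of the empty set. Adding a task creates no pivot and removes at most $bm$.

Suppose one record is a pivot of each of $e\le d$ sets, possibly in different $I$. We can rescale the corresponding vectors to have entries $t_1w,\dots,t_ew$ at that record. By \eqref{eq:dir} and Lemma~\ref{lem:cover}, the union of the sets is not decodable. In particular, a decodable set has at least $k/m$ tasks.

\vspace{0.3em}\noindent
\textbf{Reduction to $r$ windows.}
Take a policy with $\Pr\{T\le\tau\}\ge1/2$ and $\E[C]=\bar ck<\infty$. Put $s'=(\tau-s)/r$ and $\sigma=s-s'>0$. Window $t$ is the interval $[(t-1)s',ts')$, for $t=1,\dots,r$.

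Call a task \emph{relevant} if it is launched in some window and is not canceled before age $\sigma$. Almost surely, every task that finishes by time $\tau$ is relevant. Each relevant task costs at least $\sigma$. By Markov's inequality, with probability at least $1/4$ the policy meets the deadline using at most $n=\lfloor4\bar ck/\sigma\rfloor$ relevant tasks. Hence $n\ge k/m$.

A task launched in window $t$ reaches age $\sigma$ before time $(t-1)s'+s$. No task launched in window $t$ or later can finish before that time. So the relevant tasks of window $t$, including their encoders, are determined by the policy's randomness and the execution times from earlier windows.

Keep the first $n$ relevant tasks of window $t$, or all of them if there are fewer. Let $R^t$ consist of those whose execution time, if left to run, is at most $\tau$. Given the earlier windows, $R^t$ is distributed as $R(p)$ with $p=F(\tau)\in(0,1)$. We have shown that $R^1\cup\dots\cup R^r$ is decodable with probability at least $1/4$.

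\vspace{0.3em}\noindent
\textbf{Covering the windows.}
Put $\eta=-\ln(1-p)$ and $A=\lceil\max\{1,2\eta m\}\,n/k\rceil$. Since $n\ge k/m$, we have $A=O(\bar c)$, with a constant depending only on $m,F,r,\tau$. Define
\[ e_1=A,\qquad e_{t+1}=2^{e_t+1}e_t\le4^{e_t},\qquad\theta_t=A/e_{t+1}. \]
Then $\theta_0=1$ and $\theta_t=2^{-e_t-1}\theta_{t-1}$.

The union of $e_t$ independent copies of $R(1-\exp(-\eta/e_t))$ has the law of $R(p)$. Using extra randomness, we can therefore write $R^t$ as such a union, conditionally on the earlier windows and their covers. Let $I_0$ be the set of all records. Let $I_t$ be the set of common pivots in $I_{t-1}$ of the $e_t$ sets of window $t$.

Condition on the past, and suppose $|I_{t-1}|\ge\theta_{t-1}K$. Each set has expected size at most $n\eta/e_t$. So its expected number of non-pivots is at most
\[ bmn\eta/e_t\le\theta_{t-1}K/2\le|I_{t-1}|/2. \]
By independence and Jensen's inequality,
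\[ \E|I_t|\ge2^{-e_t}|I_{t-1}|\ge2\theta_tK. \]
The size $|I_t|$ depends on at most $ne_t$ independent bits, each of which changes it by at most $bm$. McDiarmid's inequality, with $n\le Ak$ and $\theta_t\ge A4^{-e_t}$, gives
\begin{align*}
\Pr\{|I_t|<\theta_tK\}&\le\exp\Bigl(-\frac{2\theta_t^2k^2}{ne_tm^2}\Bigr)\\
&\le\exp\bigl(-32^{-e_t}k/m^2\bigr).
\end{align*}

Suppose that $e_r\le D/4$. Then $32^{-e_t}\ge k^{-0.9}$ for all $t\le r$. So $I_r$ is nonempty with probability at least $1-r\exp(-k^{0.1}/m^2)$. A record in $I_r$ is a pivot of all the sets, and there are $e_1+\dots+e_r\le2e_r\le d$ of them. Thus $R^1\cup\dots\cup R^r$ is decodable with probability at most $r\exp(-k^{0.1}/m^2)$. This is a contradiction for $k\ge k_0$.

Hence $D<4e_r$. We have $\ell(e_{t+1})\le2e_t$, and $\ell(cx)\le c\,\ell(x)$ for $c,x\ge1$. Therefore
\[ \ell^{(r-1)}(D)\le\ell^{(r-1)}(4e_r)\le2^{r+1}A=O(\bar c), \]
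which is the lower bound. \hfill$\square$

\end{document}
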